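# Sharp Stability Limits of Relativistic Conformal Symplectic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relativistic optimizers limit the speed of parameter updates in order to remain stable under large gradients. Relativistic gradient descent (RGD) treats all parameters as one particle. The conformal symplectic rule behind relativistic adaptive gradient descent (RAD), before second-moment averaging is added, uses one particle per parameter. We determine how much stability this construction provides, for exact gradients, constant hyperparameters and arbitrary initial states. Consider $n$ particles, momentum coefficient $1-\gamma$, an optimally chosen speed limit, and lower-bounded objectives with $L$-Lipschitz gradient and a given Lipschitz bound on the Hessian. Up to absolute constants, the largest globally convergent learning rate $\alpha$ satisfies

$$\alpha L\asymp\max\{\gamma^{-1/2}n^{-1/4},\gamma^{-1/3}\}\ \text{(convex)},\qquad \alpha L\asymp\max\{\gamma^{-1/2}n^{-1/2},\gamma^{-1/4}\}\ \text{(nonconvex)}.$$

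As $\gamma\to0$, both lie far below the linear stability limit $\alpha L\asymp\gamma^{-1}$. The obstructions are cycles on quadratics, and they arise for every fixed smooth concave speed profile. On strongly convex objectives with condition number $\kappa$, the best worst-case asymptotic factor is $1-\Theta(\max\{\kappa^{-2/3}n^{-1/6},\kappa^{-3/4}\})$, even on quadratics. A non-symplectic rule with the same type of speed limit recovers the whole linear stability range and Polyak's asymptotic factor.

## I. Introduction

Momentum is a standard way to accelerate gradient-based training, but its guarantees depend strongly on the objective. The heavy-ball (HB) method attains the factor $1-\Theta(\kappa^{-1/2})$ on strongly convex quadratics [2]. Lessard et al. [3] found a nonquadratic objective on which this tuning cycles. Goujaud et al. [4] proved that no constant tuning improves on $1-\Theta(\kappa^{-1})$ from all initial states, even when the Hessian is Lipschitz. Liu et al. [5] determined the order of the guaranteed radius of attraction. They also showed that, for $\kappa\ge24$, global convergence requires $\alpha L<12$ in the parametrization used below. Orvieto [6] recovered accelerated bounds by letting the tuning depend on higher derivatives and on the initial error.

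Another line of research seeks stability by changing the kinetic energy of the underlying Hamiltonian system. Maddison et al. [7] used relativistic kinetic energy for objectives with fast-growing tails, and França et al. [8] developed RGD from its conformal symplectic discretization. Lyu et al. [1] assigned a separate particle to each parameter, and then added second-moment averaging to obtain RAD. Their convergence proof concerns the averaged algorithm without first-order momentum and requires $\alpha L<1/2$. Itin [9] studied relativistic and related rules beyond the linear stability limit, where period-two orbits appear, and observed longer cycles numerically.

Two questions arise from the design in [1]. How large a learning rate can a symplectic speed limit support when momentum is high? What is the effect of replacing one particle by many? This paper answers both, up to absolute constants, for the conformal symplectic rule with exact gradients. The contributions are as follows:

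1. We prove global convergence at learning rates that grow without bound as the momentum coefficient tends to one. The objective must be bounded below with Lipschitz gradient and Hessian, and the speed limit must be tight enough. No bound on the gradients or the initial state is needed, so the speed limit provably improves on HB in this class.
2. We construct matching cycles on quadratics for high momentum and every number of particles. Adding particles therefore lowers the threshold, and no other fixed smooth concave speed profile improves its order. For analytic profiles, a cycle on a rank-one convex quadratic attracts an open set of starts from rest.
3. We deduce that the optimal worst-case asymptotic factor is $1-\Theta(\kappa^{-2/3})$ for one particle and $1-\Theta(\kappa^{-3/4})$ for at least $\sqrt\kappa$ particles. Limiting the stored momentum, which gives up symplecticity, restores $1-\Theta(\kappa^{-1/2})$.

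Section II introduces the algorithm and the objective classes. Section III gives the convergence analysis, and Section IV constructs the cycles. Section V derives the optimal learning rates and factors, and Section VI concludes. All proofs are in the appendix.

## II. Preliminaries

This section describes the relativistic integrator and removes its scale parameters.

### A. Relativistic integrator with $n$ particles

Partition $\theta\in\mathbb R^d$ into $n$ nonempty blocks, called particles. The subscript $i$ selects a block, and $|\cdot|$ is the Euclidean norm.

> **Algorithm 1: Relativistic conformal symplectic descent**
>
> **Input:** $\theta_0$, $v_0$, learning rate $\alpha>0$, momentum coefficient $0<\beta<1$, speed coefficient $\delta>0$
>
> **for** $k=0,1,\dots$ **do**
>
> $\quad v_{k+1}=\beta v_k+(1-\beta)\nabla J(\theta_k)$
>
> $\quad \theta_{k+1,i}=\theta_{k,i}-\alpha v_{k+1,i}\big/\sqrt{\delta^2|v_{k+1,i}|^2+1}$ for $i=1,\dots,n$

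The case $n=1$ is RGD as written in [1, Algorithm 2]. The case $n=d$ is the original first-order RAD rule of [1, Section IV-A]. The excluded value $\delta=0$ gives HB. We write $\gamma=1-\beta$.

### B. Objective classes

**Assumption 1.** The objective $J$ is $C^2$ and bounded below, $\|\nabla^2J\|\le L$, and $\nabla^2J$ is $\rho$-Lipschitz in operator norm, where $L,\rho>0$.

The *nonconvex class* consists of all such objectives, and the *convex class* consists of the convex ones.

**Definition 1.** Fix $\beta$ and the partition. A learning rate is *safe* for a class if there is a $\delta>0$ such that Algorithm 1 gives $\nabla J(\theta_k)\to0$ for every $J$ in the class and every $(\theta_0,v_0)$.

### C. Normalized dynamics

Set $q=\delta\theta/\alpha$, $p=-\delta v$, and $V(q)=\gamma\delta^2\alpha^{-1}J(\alpha q/\delta)$. Algorithm 1 becomes

$$p_{k+1}=\beta p_k-\nabla V(q_k),\qquad q_{k+1}=q_k+\phi(p_{k+1}),\tag{1}$$

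where $\phi=\nabla T$ and $T(p)=\sum_i(\sqrt{1+|p_i|^2}-1)$. The gradient and Hessian of $V$ have Lipschitz constants

$$\eta=\gamma\alpha L,\qquad \tau=\gamma\alpha^2\rho/\delta.$$

At a minimizer, a mode of curvature $\lambda$ has characteristic polynomial

$$z^2-(1+\beta-\lambda)z+\beta.\tag{2}$$

The linear stability limit is therefore $\eta=2(1+\beta)$. The global limits will turn out to be of order

$$\Lambda_{\rm c}=\max\{\gamma^{1/2}n^{-1/4},\gamma^{2/3}\},\qquad \Lambda_{\rm nc}=\max\{\gamma^{1/2}n^{-1/2},\gamma^{3/4}\}.$$

## III. Convergence analysis

This section compares the energy created by discretization with the energy removed by friction. The former is measured by the trapezoidal error

$$e_F(x,y)=F(y)-F(x)-\tfrac12\langle\nabla F(x)+\nabla F(y),y-x\rangle.$$

Corrected energies are standard in geometric integration [10], and the potential error $e_V$ appears in analyses of HB [5], [6], [11]. A tight speed limit makes $e_V$ small. However, it introduces a kinetic error $e_T$, which is absent for HB and does not depend on $\delta$ in the variables (1).

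**Lemma 1.** *For one particle of any dimension, let $u=p'-p$ and $M=\langle\phi(p')-\phi(p),u\rangle$. Then*

$$|e_T(p,p')|\le\tfrac12\min\{|u|,1\}M,\tag{3}$$

$$\big|e_T(p,p')+\tfrac1{12}\langle(\nabla^2T(p')-\nabla^2T(p))u,u\rangle\big|\le\tfrac14|u|^2M.\tag{4}$$

*Moreover, $\nabla^2T$ is Lipschitz with an absolute constant.*

The error can be large in a step where a particle reverses direction. The right sides above nevertheless contain increments of the bounded velocity $\phi$. Summation by parts then charges each reversal to the long flight that precedes it, in the spirit of a Morawetz estimate [12].

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let Assumption 1 hold and $\delta\ge\rho\alpha^2\sqrt n/c$. Suppose that $\gamma\alpha L\le c\Lambda_{\rm nc}$, or that $J$ is convex and $\gamma\alpha L\le c\Lambda_{\rm c}$. Then, from every initial state, Algorithm 1 satisfies $v_k\to0$ and*

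$$\sum_{k=0}^\infty|\nabla J(\theta_k)|^2<\infty.$$

In particular, the average squared gradient over $N$ iterations is $O(1/N)$, with a constant that depends on the initial state and the parameters.

## IV. Cycles on quadratic objectives

This section shows that both ranges in Theorem 1 have optimal order.

### A. General speed profiles

**Definition 2.** A *speed profile* is an odd $C^1$ function $\varphi:\mathbb R\to\mathbb R$ that is concave on $[0,\infty)$ and satisfies $0\le\varphi'\le1$ and $\varphi(\infty)=1$. It defines (1) through $T(p)=\sum_i\int_0^{|p_i|}\varphi$.

Examples include the relativistic profile $s/\sqrt{1+s^2}$ and $\tanh s$.

**Theorem 2.** *For each speed profile there are $\gamma_0,c_1,C_1>0$, depending only on the profile, with the following property. For every $\gamma\le\gamma_0$ and every partition into $n$ particles, there is a symmetric matrix $A$ of each type below for which (1) has a nonstationary periodic orbit on $V(q)=\frac12q^\top Aq$:*

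*(a) $A\succeq0$ has rank one and $\|A\|\le C_1\Lambda_{\rm c}$;*

*(b) $c_1\Lambda_{\rm c}I\preceq A\preceq C_1\Lambda_{\rm c}I$;*

*(c) $A$ is possibly indefinite and $\|A\|\le C_1\Lambda_{\rm nc}$.*

*If $\varphi$ is real analytic, then in (a) there is a nonempty open set of $q_0\in\mathbb R^d$ from which, with $p_0=0$, the momenta and gradients approach nonzero periodic sequences.*

The convex cycles in [3]–[5] require a nonquadratic objective. In (b), the objective is a quadratic of bounded condition number, and for small $\gamma$ HB converges on it with the same $\alpha$ and $\beta$. The cycle is thus created by the speed limit.

### B. Collective amplification in multi-particle systems

We first describe the mechanism informally. The momentum of one particle changes sign every $K$ steps, so quickly that the integrator does not resolve the reversal. Depending on where the zero falls within a step, the particle gains or loses energy of order one. This phase can lock, as it does for a ball bouncing on a vibrating table [13].

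Another $m$ particles reverse slowly and create little error. In the convex case they amplify the force on the first particle by a factor of order $\sqrt m$, so curvature of order $1/(K\sqrt m)$ suffices. Friction removes energy of order $\gamma K^2\sqrt m$ per reversal, and the amplification stops growing at $m\asymp K^2$. Balancing these quantities gives $\Lambda_{\rm c}$.

For the precise statement, write $(\mathcal Lx)_k=x_{k+1}-(1+\beta)x_k+\beta x_{k-1}$. Call $x$ *antiperiodic* if $x_{k+K}=-x_k$.

**Lemma 2.** *For each speed profile there is $U\ge1$ with the following property. Let $m\ge0$ and $K$ be integers, $\epsilon>0$, and $\nu\ge-1$. Put $G=m\epsilon$ and $S=1+\nu+G$, and assume*

$$K\ge U^2,\quad \epsilon K\ge1,\quad m\epsilon^2\le U^{-2},\quad S\ge\max\{1,|\nu|U\},\quad \gamma K^2S\le U^{-1}.\tag{5}$$

*Then, for $\lambda=2U/(KS)$, there are nonzero antiperiodic scalar sequences satisfying*

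$$\mathcal Lx=-\lambda\big((1+\nu)\varphi(x)+G\varphi(\epsilon z)\big),\qquad \mathcal Lz=-\lambda\big(\varphi(x)+G\varphi(\epsilon z)\big).\tag{6}$$

**Lemma 3.** *In Lemma 2, let $\nu=0$ and let $\varphi$ be real analytic. Put $h(s)=\lambda(\varphi(s)+G\varphi(\epsilon s))$. Then $\mathcal Lx=-h(x)$ has an asymptotically stable nonzero antiperiodic orbit. This orbit attracts all solutions with $x_0=0$ and $x_1$ in some open interval.*

## V. Optimal learning rates and convergence factors

### A. Limits of the symplectic rule

Combining the two theorems gives the stability threshold.

**Corollary 1 (Optimal learning rate).** *There are absolute constants $c,C>0$ such that the following holds for all $\beta\in(0,1)$, all $L,\rho>0$, and all partitions. A learning rate is safe for the convex class if $\gamma\alpha L\le c\Lambda_{\rm c}$, and is not safe if $\gamma\alpha L\ge C\Lambda_{\rm c}$. The same holds for the nonconvex class with $\Lambda_{\rm nc}$.*

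Now restrict the class to $\mu$-strongly convex objectives, with minimizers $\theta^*$ and $\kappa=L/\mu$. Define

$$r_*=\inf_{\alpha,\beta,\delta}\ \sup_{J,\theta_0,v_0}\ \limsup_{k\to\infty}|\theta_k-\theta^*|^{1/k}.$$

**Corollary 2 (Optimal asymptotic factor).** *For Algorithm 1, with absolute implied constants,*

$$1-r_*\asymp\max\{\kappa^{-2/3}n^{-1/6},\kappa^{-3/4}\}.$$

*The same holds if the supremum is restricted to quadratics in the class.*

The table summarizes the two extreme regimes. Here "many" means $n\ge\gamma^{-2/3}$ for learning rates and $n\ge\sqrt\kappa$ for factors.

| Particles | Largest safe $\alpha L$, convex | Largest safe $\alpha L$, nonconvex | $1-r_*$ |
|---|---|---|---|
| One | $\gamma^{-1/2}$ | $\gamma^{-1/2}$ | $\kappa^{-2/3}$ |
| Many | $\gamma^{-1/3}$ | $\gamma^{-1/4}$ | $\kappa^{-3/4}$ |

### B. Comparison with a dissipative speed limit

Algorithm 1 limits the displacement but stores the full momentum. Consider instead storing the limited value:

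$$\tilde v=\beta v_k+\gamma\nabla J(\theta_k),\qquad v_{k+1,i}=\frac{\tilde v_i}{\sqrt{\delta^2|\tilde v_i|^2+1}},\qquad \theta_{k+1}=\theta_k-\alpha v_{k+1}.\tag{7}$$

This rule has the same speed bound $\alpha/\delta$ and the same linearization. Its Jacobian determinant is not constant, so it is not conformal symplectic. Saturating the stored state is a classical remedy for overflow oscillations in digital filters [14].

**Theorem 3.** *Under Assumption 1, suppose that*

$$\frac{\gamma\alpha L}{2(1+\beta)}+\frac{\rho\alpha^2\sqrt n}{12\delta}<1.$$

*Then (7) gives $v_k\to0$ and $\sum_k|\nabla J(\theta_k)|^2<\infty$ from every initial state. If $J$ is $\mu$-strongly convex and $\kappa>1$, parameters depending only on $\mu,L,\rho,n$ give an asymptotic factor of at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

**Remark 1.** The scope of these results is limited in three ways. They do not cover stochastic gradients or the final RAD algorithm [1, Algorithm 3], which averages second moments. The cycles have size proportional to $1/\delta$, so they do not exclude better tunings that use a known bound on the initial distance. Finally, the constants are not optimized, and no numerical threshold is claimed for a particular value such as $\beta=0.9$.

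## VI. Conclusion

This paper determines, up to absolute constants, the global stability threshold and the optimal asymptotic factor of the relativistic conformal symplectic Euler rule with exact gradients. On objectives with Lipschitz Hessian, its speed limit permits much larger learning rates than HB does. The same speed limit creates cycles on quadratics, and additional particles make these cycles appear at smaller learning rates. Limiting the stored momentum removes the obstruction. The corresponding thresholds with gradient noise and second-moment averaging are not addressed here.

## Appendix

### A. Proof of Lemma 1

For any $C^2$ function $F$, put $f(s)=F(p+su)$. Integration by parts gives

$$e_F(p,p+u)=\int_0^1(\tfrac12-s)f''(s)\,ds.\tag{8}$$

Take $f(s)=\sqrt{1+|p+su|^2}$. Then $f\ge1$, $|f'|\le|u|$, $0\le f''\le|u|^2$, and $M=\int_0^1f''$. Since $f^2$ is quadratic,

$$ff'''=-3f'f'',\qquad ff''''=12(f')^2f''/f-3(f'')^2.$$

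Hence $|f'''|\le3|u|f''$ and $|f''''|\le12|u|^2f''$. Further integration by parts yields

$$e_T=-\int_0^1\frac{s(1-s)}2f'''\,ds,\qquad e_T+\frac{f''(1)-f''(0)}{12}=-\int_0^1\frac{s(1-s)(1-2s)}{12}f''''\,ds.$$

Together with (8), these prove (3) and (4). The last claim follows from $|f'''|\le3|u|^3$ by polarization. ∎

### B. Proof of Theorem 1

We may assume $V\ge0$. The hypotheses give $\eta\le c<1$ and $\tau\sqrt n\le c\gamma$. Let $D(p)=\langle p,\phi(p)\rangle$. Then

$$|\phi(p)|^2\le D(p),\quad |p|\le D(p)+n,\quad |\langle p,\phi(p')\rangle|\le D(p)+D(p'),\quad |p||\phi(p)|\le\sqrt nD(p).\tag{9}$$

The first three inequalities follow particle by particle. For the last, let $b=\max_i\sqrt{1+|p_i|^2}$ and multiply $|p|^2\le bD$ by $|\phi|^2\le nD/b$.

Write $g_k=\nabla V(q_k)$, $\phi_k=\phi(p_k)$, $D_k=D(p_k)$, $u_k=p_k-p_{k-1}$, and $a_k=u_{k+1}-u_k$. Let $A_k=\int_0^1\nabla^2V(q_{k-1}+s\phi_k)\,ds$. For $k\ge1$,

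$$u_{k+1}=-\gamma p_k-g_k=\beta u_k-A_k\phi_k,\qquad a_k=-\gamma u_k-A_k\phi_k.\tag{10}$$

Here $\|A_k\|\le\eta$ and $\|A_{k+1}-A_k\|\le\tau\sqrt n$. Since $|\phi_k|\le\sqrt n$, we have $\limsup\gamma|u_k|\le\eta\sqrt n$. Thus $u_k$ is bounded, and $|a_k|\le3\eta\sqrt n$ for all large $k$.

Unmarked sums run over $1\le k\le N$. Define

$$\mathcal D=\sum D_k,\qquad \mathcal A=\sum|a_k|^2,\qquad \mathcal U=\sum|u_k|^2,\qquad \hat{\mathcal U}=\sum\sum_i\min\{|u_{k,i}|,1\}^2.$$

A term $O(1)$ may depend on the trajectory and all parameters, but not on $N$. The notation $X\lesssim Y$ means $X\le CY+O(1)$ with $C$ absolute.

**Step 1: Energy balance.** Put $e_k=e_T(p_{k-1},p_k)$, $e_k^V=e_V(q_{k-1},q_k)$, and $M_k=\langle\phi_k-\phi_{k-1},u_k\rangle$. By (1), the increment of $T(p_k)+V(q_k)-\frac12\langle g_k,\phi_k\rangle$ from $k-1$ to $k$ equals

$$e_k+e_k^V-\tfrac\gamma2(D_{k-1}+D_k)+\tfrac\gamma2\langle\phi_k,u_k\rangle.$$

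Convexity of $T$ gives $\langle\phi_k,u_k\rangle\le M_k+T(p_k)-T(p_{k-1})$. Also, $V(q_k-\phi_k/2)\ge0$ implies $V(q_k)-\frac12\langle g_k,\phi_k\rangle\ge-\eta n/8$. Summing and using $T\ge0$, we obtain

$$\tfrac\gamma2\mathcal D\le\sum\big(e_k+e_k^V+\tfrac\gamma2M_k\big)+O(1).\tag{11}$$

The summands are bounded, so $\mathcal D=O(N)$. By (9), $p_N$ is therefore bounded along an infinite set of indices. From now on, $N$ ranges over this set.

Squaring $\frac{1+\beta}2a_k+\frac\gamma2(u_k+u_{k+1})=-A_k\phi_k$ produces a telescoping cross term. Hence

$$\mathcal A\lesssim\eta^2\mathcal D.\tag{12}$$

It follows that $\sum M_k=-\sum\langle\phi_k,a_k\rangle+O(1)\lesssim\eta\mathcal D$. Subtracting $f''(1/2)$ in (8) gives $|e_k^V|\le\tau|\phi_k|^3/12\le\tau\sqrt nD_k$. Thus (11) becomes

$$\tfrac\gamma2\mathcal D-\sum e_k\lesssim c\gamma\mathcal D.\tag{13}$$

**Step 2: Two bounds on the kinetic error.** We claim that

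$$\sum e_k\lesssim\sqrt{\mathcal A\hat{\mathcal U}},\tag{14}$$

$$\sum e_k\lesssim(\eta\sqrt n+\gamma)\,\mathcal U+\tau\sqrt n\,\mathcal D.\tag{15}$$

For any continuous $\psi$, summation by parts and $|\phi_{k,i}|\le1$ give

$$\sum\langle\phi_{k,i}-\phi_{k-1,i},\psi(u_{k,i})\rangle\le\sum|\psi(u_{k+1,i})-\psi(u_{k,i})|+O(1).\tag{16}$$

The map $\psi(u)=\min\{|u|,1\}u$ is $2\min\{r,1\}$-Lipschitz on the ball of radius $r$. Hence (3), (16) and the Cauchy–Schwarz inequality prove (14).

Next take $\psi(u)=|u|^2u$, which is $3r^2$-Lipschitz on that ball. By (16), the right sides of (4) sum to $\lesssim\eta\sqrt n\,\mathcal U$. With $H_k=\nabla^2T(p_k)$, the remaining part of $12\sum e_k$ is

$$-\sum\langle(H_k-H_{k-1})u_k,u_k\rangle=\sum\langle H_k(u_k+u_{k+1}),a_k\rangle+O(1).$$

By Lemma 1, block $i$ of $H_k(u_k+u_{k+1})$ differs from that of $\phi_{k+1}-\phi_{k-1}$ by at most $C(|u_{k,i}|^2+|u_{k+1,i}|^2)$. This replacement again costs $\lesssim\eta\sqrt n\,\mathcal U$. Finally, (10) and the symmetry of $A_k$ give

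$$\sum\langle\phi_{k+1}-\phi_{k-1},a_k\rangle=-\gamma\sum\langle\phi_{k+1}-\phi_{k-1},u_k\rangle+\sum\langle\phi_{k+1},(A_{k+1}-A_k)\phi_k\rangle+O(1).$$

Since $\phi$ is 1-Lipschitz, this is $\lesssim\gamma\,\mathcal U+\tau\sqrt n\,\mathcal D$. This proves (15).

**Step 3: Momentum increments for general objectives.** We claim that

$$\mathcal U\lesssim\eta\sqrt n\,\mathcal D,\qquad \hat{\mathcal U}\lesssim\eta^{2/3}\mathcal D.\tag{17}$$

Use (10), the boundedness of $p_N$, and $2\langle p_k,u_k\rangle=|p_k|^2-|p_{k-1}|^2+|u_k|^2$ to obtain

$$\mathcal U=-\sum\langle p_k,a_k\rangle+O(1)=\tfrac\gamma2\mathcal U+\sum\langle p_k,A_k\phi_k\rangle+O(1).$$

The last inequality in (9) gives the first claim. For the second, fix an integer $\ell\ge1$ and write

$$\ell u_{k+1}=p_{k+\ell}-p_k-\sum_{j=1}^{\ell-1}(\ell-j)a_{k+j}.$$

For $s\ge0$ we have $\min\{s/\ell,1\}^2\le\sqrt2\,\ell^{-1}s^2/\sqrt{1+s^2}$. Applying this to each particle gives $\hat{\mathcal U}\lesssim\mathcal D/\ell+\ell^2\mathcal A$. Now use (12) and choose $\ell=\lceil\eta^{-2/3}\rceil$.

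**Step 4: Momentum increments for convex objectives.** If $V$ is convex, we claim that

$$\hat{\mathcal U}\le\mathcal U\lesssim\eta\mathcal D.\tag{18}$$

For $1\le\ell\le N$, put $r_k=p_k-p_{k-\ell}$ and $s_k=q_k-q_{k-\ell}=\sum_{j=k-\ell+1}^k\phi_j$. Both are $O(\ell)$, and $g_k-g_{k-\ell}=-(r_{k+1}-r_k)-\gamma r_k$. Cocoercivity of $\nabla V$ and summation by parts give

$$\begin{aligned}\frac1\eta\sum_{k=\ell}^N|g_k-g_{k-\ell}|^2&\le\sum_{k=\ell}^N\langle g_k-g_{k-\ell},s_k\rangle\\&=\sum_{k=\ell+1}^N\langle r_k,\phi_k-\phi_{k-\ell}-\gamma s_k\rangle+O(\ell^2)\\&\le(8+4\gamma\ell)\mathcal D+O(\ell^2).\end{aligned}$$

The last step applies the third inequality in (9) to each pairing. Unrolling (1) gives

$$u_{k+1}+\beta^k(g_k+\gamma p_0)=-\sum_{\ell=1}^k\gamma\beta^{\ell-1}(g_k-g_{k-\ell}).$$

The second term on the left is summable, because $g_k=O(k)$. On $\ell\ge1$, the weights $\gamma\beta^{\ell-1}$ have total mass one, mean $1/\gamma$, and finite second moment. Jensen's inequality therefore yields $\mathcal U\le12\eta\mathcal D+O(1)$.

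**Step 5: Conclusion.** One of the following cases applies.

| Case | Inequalities used | $B$ such that $\sum e_k\lesssim B\mathcal D$ |
|---|---|---|
| $\eta\le c\gamma^{3/4}$ | (12), (14), (17) | $\eta^{4/3}$ |
| $\eta\le c\gamma^{1/2}n^{-1/2}$ | (15), (17) | $\eta^2n+\gamma\eta\sqrt n+\tau\sqrt n$ |
| convex, $\eta\le c\gamma^{2/3}$ | (12), (14), (18) | $\eta^{3/2}$ |
| convex, $\eta\le c\gamma^{1/2}n^{-1/4}$ | (15), (18) | $\eta^2\sqrt n+\gamma\eta+\tau\sqrt n$ |

In each case $B\le3c\gamma$. For a sufficiently small absolute $c$, (13) gives $\mathcal D=O(1)$ along an infinite set of $N$. Hence $\sum_{k\ge1}D_k<\infty$, and so $p_k$ is square summable. The same holds for $g_k=\beta p_k-p_{k+1}$. ∎

### C. Proof of Lemma 2

All terms $o(\cdot)$ refer to $U\to\infty$ and are uniform under (5). We fix a sufficiently large $U$ at the end. Write $\dot x_k=x_k-x_{k-1}$ and $\bar x_k=(\dot x_k+\dot x_{k+1})/2$. Unmarked sums run over $0\le k<K$.

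**Step 1: A linear problem.** Let $\sigma=1/100$ and

$$\mathcal F=\Big\{f\in[-1,1]^K:\sum(1-f_k)\le\sigma K\Big\}.$$

Given $f,\hat f\in\mathcal F$ and a phase $t\in[1/4,3/4]$, define $x_{-1},\dots,x_K$ by

$$(\mathcal Lx)_k=-\lambda\big((1+\nu)f_k+G\hat f_k\big)\quad(0\le k<K),\qquad x_0=t\dot x_0,\quad x_K=t\dot x_K.\tag{19}$$

The forcing equals $-2U\tilde f_k/K$, where $\tilde f\in\mathcal F$ by convexity. Consequently,

$$\dot x_k=\beta^k\dot x_0-2Uk/K+d_k,\qquad 0\le d_k\le2U(\sigma+\gamma K).$$

The boundary conditions say that $\dot x_0,\dots,\dot x_K$ have mean zero with weights $t,1,\dots,1,1-t$. This determines $\dot x_0$, and hence $x$, continuously in the data. The weighted mean of $k/K$ is $1/2+o(1)$, and $\gamma K=o(1)$. Subtracting the mean therefore gives

$$|\dot x_k-U(1-2k/K)|\le3\sigma U\qquad(0\le k\le K).\tag{20}$$

Sum these increments from the nearer of the endpoints $x_0=t\dot x_0$ and $x_{K-1}=(t-1)\dot x_K$. We obtain

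$$x_k\ge\tfrac U5\min\{k+1,K-k\}\qquad(0\le k<K).\tag{21}$$

Extend $f$ antiperiodically, and let $w$ be the antiperiodic solution of $\mathcal Lw=-f$. It is given by

$$(1+\beta^K)\dot w_k=\sum_{j=0}^{K-1}\beta^{K-1-j}f_{k+j},\qquad -2w_k=\sum_{j=1}^K\dot w_{k+j}.$$

Thus $|\dot w_k|\le K$ and $|w_k|\le K^2/2$. Set $z=x-\nu\lambda w$, so that $\mathcal Lz=-\lambda(f+G\hat f)$. Since $|\nu|\lambda K\le2$,

$$|\dot z_k-\dot x_k|\le2,\qquad |z_k-x_k|\le K.\tag{22}$$

By (21), $(\varphi(x_k))_{0\le k<K}\in\mathcal F$. Outside at most $\sigma K/4$ indices, (21), (22) and $\epsilon K\ge1$ give $\epsilon z_k\ge\sigma U/40-1$. Hence $(\varphi(\epsilon z_k))_{0\le k<K}\in\mathcal F$ as well.

Call the data *consistent* if $f_k=\varphi(x_k)$ and $\hat f_k=\varphi(\epsilon z_k)$ for $0\le k<K$. Define the mismatch $\Delta=-\dot x_K-\dot x_0$.

**Step 2: Sign of the mismatch.** We show that consistent data satisfy

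$$\Delta<0\ \text{ if }t=\tfrac14,\qquad \Delta>0\ \text{ if }t=\tfrac34.\tag{23}$$

Let $T_1(s)=\int_0^s\varphi$ and $T_2(s)=mT_1(\epsilon s)$. Put $B_F(s,u)=F(s)+F'(s)u/2$. Every sequence $y$ satisfies

$$\sum(\mathcal Ly)_k\bar y_k=\tfrac{1+\beta}4(\dot y_K^2-\dot y_0^2)+\gamma\sum\bar y_k^2,$$

$$\sum F'(y_k)\bar y_k=B_F(y_{K-1},\dot y_K)-B_F(y_{-1},\dot y_0)-\sum e_F(y_{k-1},y_k).$$

The first identity gives $\sum\varphi(x_k)\bar w_k=-\gamma\sum\bar w_k^2$. Multiply the equation for $z$ by $\bar z_k/\lambda$, substitute $\bar z=\bar x-\nu\lambda\bar w$ in the term containing $\varphi(x)$, and sum. The result is

$$\frac{1+\beta}{4\lambda}(\dot z_0-\dot z_K)\Delta+\mathcal R=\sum e_{T_1}(x_{k-1},x_k)+\sum e_{T_2}(z_{k-1},z_k)-\gamma\sum\Big(\frac{\bar z_k^2}\lambda+\nu\lambda\bar w_k^2\Big),\tag{24}$$

where $\mathcal R$ is the sum of the boundary differences of $B_{T_1}$ along $x$ and $B_{T_2}$ along $z$.

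For both $y=x$ and $y=z$, we have $y_{K-1}+y_{-1}=(1-t)\Delta$, $\dot y_K+\dot y_0=-\Delta$, and $|\dot y_k|\le2U$. Both boundary functions are even under $(s,u)\mapsto(-s,-u)$. Since $|T_j'|\le S$ and $0\le T_j''\le1$, it follows that $|\mathcal R|\le5US|\Delta|$. The coefficient of $\Delta$ in (24) is at least $U/(4\lambda)\ge U^2S/8$. Thus the left side of (24) has the sign of $\Delta$.

On the right side, the term containing the reversal is

$$e_{T_1}\big((t-1)\dot x_0,\,t\dot x_0\big)=(2t-1)\dot x_0+o(U),$$

because $\varphi(\infty)=1$. We show that all other terms total $o(U)$.

First, both $x$ and $z$ rise and then fall. By (20) and (22), their increments are positive for $k\le K/3+1$ and negative for $k\ge2K/3-1$. In between, $x_k,z_k>0$, so each increment is at most $\beta$ times the previous one.

By (8), $|e_{T_1}(x_{k-1},x_k)|\le U|\varphi(x_k)-\varphi(x_{k-1})|$. By (21), the terms with $1\le k<K$ therefore total at most $2U(1-\varphi(U/5))=o(U)$.

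Also by (8), $|e_{T_2}(z_{k-1},z_k)|$ is at most $2U^2$ times the oscillation of $T_2''$ between $z_{k-1}$ and $z_k$. The total variation of $T_2''$ on $\mathbb R$ is at most $2m\epsilon^2\le2U^{-2}$. These terms thus total at most $8$.

Finally, the friction term has absolute value at most $2\gamma K^2SU+2\gamma K^2\le4$. This proves (23).

**Step 3: Closing the orbit.** Let $\Pi$ be the projection onto $[1/4,3/4]$. By Step 1, the map

$$(f,\hat f,t)\mapsto\big(\varphi(x),\varphi(\epsilon z),\Pi(t-\Delta)\big)$$

is a continuous self-map of $\mathcal F\times\mathcal F\times[1/4,3/4]$. Brouwer's theorem gives a fixed point. Its data are consistent, so (23) excludes both endpoint phases. Hence $\Delta=0$ and $(x_{K-1},x_K)=-(x_{-1},x_0)$, and likewise for $z$. Since $\varphi$ is odd, the antiperiodic extensions solve (6). They are nonzero by (21) and (22). ∎

### D. Proof of Lemma 3

The argument is a discrete version of the link between index and stability for damped oscillators [15]. By analyticity and concavity, $h'>0$, and for $s>0$ the ratio $h(s)/s$ is strictly decreasing and exceeds $h'(s)$.

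If $(\mathcal Lx)_k=-b_kx_k$ and $(\mathcal L\xi)_k=-\tilde b_k\xi_k$, then $W_k=x_{k-1}\xi_k-x_k\xi_{k-1}$ satisfies

$$W_{k+1}=\beta W_k+(b_k-\tilde b_k)x_k\xi_k.\tag{25}$$

**Step 1: An analytic curve of solutions.** Here $z=x$. Applying Brouwer's theorem with $t$ frozen gives a solution of $\mathcal Lx=-h(x)$ that satisfies the boundary conditions in (19) and is positive for $0\le k<K$.

This positive solution is unique. If $\xi$ were another one with $\xi_0>x_0$, then $W_0=W_K=0$. However, induction with (25) gives $\xi_k>x_k$ and $W_{k+1}>0$ for $0\le k<K$.

Now vary the initial increment $u=\dot x_0$ at fixed initial phase, and take $\xi=u\,\partial_ux$. Then $\tilde b_k=h'(x_k)$ and $W_0=0$. Induction gives $\xi_k>0$ and $W_{k+1}>0$ for $0\le k<K$. Hence

$$u\,\partial_u(x_K/\dot x_K)=-W_K/\dot x_K^2<0.\tag{26}$$

By uniqueness and the implicit function theorem, the initial increment $u(t)$ and the mismatch $\Delta(t)$ are analytic. By (23), there is an interior $t_0$ with $\Delta(t)\sim c_0(t-t_0)^j$, where $c_0>0$ and $j$ is odd.

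Let $\Psi(x_{-1},x_0)=-(x_{K-1},x_K)$. This is an analytic diffeomorphism of the plane with Jacobian determinant $\beta^K$. In the local coordinates $t=x_0/\dot x_0$ and $r=\dot x_0-u(t)$, it has the form

$$\Psi(t,r)=\big(t+rP(t,r),\ \Delta(t)+rQ(t,r)\big),$$

where $P(t_0,0)<0$ by (26). We show that the fixed point $(t_0,0)$ is asymptotically stable.

**Step 2: No eigenvalue lies in $(-\infty,-1]$.** Otherwise, $\mathcal L\xi=-h'(x)\xi$ would have a nonzero real solution with $\xi_{k+K}=\chi\xi_k$ and $\chi\ge1$. Interpolate $x$ and $\xi$ linearly between integers. Then $x\xi'-x'\xi=W_k$ on $(k-1,k)$. The recurrence shows that every zero of $\xi$ is an isolated sign change.

Between consecutive zeros of $\xi$ there is a zero of $x$. If not, we may assume that both are positive between them. The Wronskian is nonnegative just after the first zero. By (25), it becomes and stays positive after the first intervening integer. But it is nonpositive just before the second zero, a contradiction.

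Since $x$ has one zero per $K$ steps, $\xi$ has at most one. The number is even because $\chi>0$, so we may assume $\xi>0$ everywhere. Then $y_k=\xi_k-\beta\xi_{k-1}$ is strictly decreasing. The relation $\chi y_k=y_{k+K}<y_k$ forces $y_k<0$ for all $k$. Thus $\xi$ is strictly decreasing, contradicting $\chi\ge1$.

**Step 3: Stability.** If $j=1$, then $\det(I-\Psi')=-P\Delta'>0$ at the fixed point. Together with $\det\Psi'=\beta^K\in(0,1)$ and Step 2, this places both eigenvalues inside the unit disk.

If $j\ge3$, the eigenvalues are $1$ and $Q(t_0,0)=\beta^K$. The center manifold theorem for maps [16] gives a locally invariant $C^2$ graph $r=\zeta(t)$ with $\zeta(t_0)=\zeta'(t_0)=0$. It also states that asymptotic stability on this graph implies asymptotic stability in the plane. Invariance reads $\zeta(t+\zeta P)=\Delta+\zeta Q$, so $\zeta(t)\sim\Delta(t)/(1-\beta^K)$. The reduced map is therefore

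$$t\mapsto t-c'(t-t_0)^j(1+o(1))\qquad(t\to t_0),$$

with $c'>0$, and it is asymptotically stable.

**Step 4: Attraction from rest.** Let $\mathcal B$ be the component of the basin of attraction that contains the fixed point. It is open, and $\Psi(\mathcal B)=\mathcal B$. Since $\Psi$ multiplies area by $\beta^K<1$, the set $\mathcal B$ has infinite area.

Suppose that none of $x_{-1},x_0,x_{K-1},x_K$ vanishes on $\mathcal B$. By connectedness, their signs are $-,+,+,-$ throughout. Then $|x_{-1}|+|x_0|=\dot x_0$ and

$$0>\dot x_K\ge\beta^K\dot x_0-K\sup|h|,$$

so $\mathcal B$ is bounded, a contradiction. Hence some attracted solution has a zero term. Shift that term to time $0$ and use the openness of the basin of the periodic orbit. ∎

### E. Proof of Theorem 2

Fix $U$ from Lemma 2 and take $\gamma_0$ small in terms of $U$. Choose a unit vector $\mathbf e_i$ in each particle. For $m\le n-1$, put

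$$\mathbf b=\epsilon(\mathbf e_2+\dots+\mathbf e_{m+1}),\qquad \mathbf a=\mathbf e_1+\mathbf b,\qquad A=\lambda(\mathbf a\mathbf a^\top+\nu\mathbf e_1\mathbf e_1^\top).$$

If $x,z$ solve (6), then $p_k=x_k\mathbf e_1+z_k\mathbf b$ solves $\mathcal Lp=-A\phi(p)$. Let $q$ be the antiperiodic solution of $q_k-q_{k-1}=\phi(p_k)$. The sequence $p_{k+1}-\beta p_k+Aq_k$ is constant and antiperiodic, hence zero. Thus $(q,p)$ is a nonstationary periodic orbit of (1). It remains to choose the parameters. Implied constants below depend only on $U$.

**Parts (a) and (b).** Let $\nu\in\{0,1/U\}$, and set

$$\bar n=\min\{n,\lfloor(16U^5\gamma)^{-2/3}\rfloor\},\quad m=\bar n-1,\quad \epsilon=\frac1{U\sqrt{\bar n}},\quad K=\big\lfloor(4U\gamma\sqrt{\bar n})^{-1/2}\big\rfloor.$$

Then $K\ge U^2\sqrt{\bar n}$ and $\max\{1,\sqrt{\bar n}/U\}\le S\le3\sqrt{\bar n}$. Hence (5) holds, and $\lambda\asymp\gamma^{1/2}\bar n^{-1/4}\asymp\Lambda_{\rm c}$.

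Taking $\nu=0$ proves (a). If $p_0=0$, then $p_k=x_k\mathbf a$ for all $k$. Here $x_0=0$, $x_1=-\lambda\mathbf a^\top q_0$, and $(\mathcal Lx)_k=-h(x_k)$ for $k\ge1$. Lemma 3 and $\nabla V(q_k)=\beta p_k-p_{k+1}$ give the attraction claim.

For (b), take $\nu=1/U$ and let $X=\operatorname{span}\{\mathbf e_1,\mathbf b\}$. If $m=0$, the eigenvalue of $A$ on $X$ is $\lambda(1+\nu)$. Otherwise, its restriction to $X$ has trace at most $3\lambda$ and determinant $\lambda^2\nu m\epsilon^2\ge\lambda^2/(2U^3)$. Its eigenvalues are thus comparable to $\lambda$. Add $\lambda$ times the projector onto $X^\perp$. This leaves the orbit unchanged and proves (b).

**Part (c).** If $n\le U^4+1$, then $\Lambda_{\rm c}\asymp\Lambda_{\rm nc}$ and (a) suffices. Otherwise, take

$$\nu=-1,\qquad K=\lfloor(U\sqrt\gamma)^{-1}\rfloor,\qquad m=\min\{n-1,K\},\qquad \epsilon=U/m.$$

For small $\gamma_0$, we have $m\ge U^4$. Also $G=S=U$, so (5) holds with $\lambda=2/K$. Finally,

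$$\|A\|=\lambda\|\mathbf e_1\mathbf b^\top+\mathbf b\mathbf e_1^\top+\mathbf b\mathbf b^\top\|\le\frac{6U}{K\sqrt m}\asymp\Lambda_{\rm nc}.\qquad∎$$

### F. Proof of Corollary 1

Safety follows from Theorem 1. For the converse, note that $J(\theta)=\theta^\top A\theta/(2\gamma\alpha)$ gives $V(q)=q^\top Aq/2$ for every $\delta$.

First let $\gamma\le\gamma_0$. Theorem 2(a) settles the convex case. For the nonconvex case, take $A$ from part (c) and multiply $J$ by $\chi(|\theta|^2/R^2)$, where $\chi$ is a fixed smooth compactly supported function equal to one on $[0,1]$. The product is bounded below. Its second and third derivatives have norms at most $C'\|A\|/(\gamma\alpha)$ and $C'\|A\|/(\gamma\alpha R)$, with $C'$ absolute. If $\eta\ge C'\|A\|$, then for each $\delta$ a sufficiently large $R$ ensures Assumption 1 and preserves the orbit.

If $\gamma>\gamma_0$, both thresholds are at least $\gamma_0$, so it suffices to treat $\eta>4$. Take $A=\eta I$ and $p_k=(-1)^ks\,\mathbf e_1$, where $\sqrt{1+s^2}=\eta/(2+2\beta)$. Then $\mathcal Lp=-A\phi(p)$, which gives a nonstationary orbit as in Appendix E. ∎

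### G. Proof of Corollary 2

Let $\omega=\max\{\kappa^{-2/3}n^{-1/6},\kappa^{-3/4}\}$. The function

$$\gamma^2/\Lambda_{\rm c}(\gamma)=\min\{\gamma^{3/2}n^{1/4},\gamma^{4/3}\}$$

equals $1/\kappa$ at $\gamma=\omega$.

**Attainability.** With $c$ from Theorem 1, choose $\gamma=c\omega$, $\eta=c\Lambda_{\rm c}(\gamma)$, and $\delta$ as in that theorem. Every trajectory converges to the minimizer. Moreover, $(1-\sqrt\beta)^2\le\gamma^2\le\eta/\kappa$ and $\eta\le1$. Hence the roots of (2) have modulus $\sqrt\beta$ for every $\lambda\in[\eta/\kappa,\eta]$. The iteration is $C^1$, so its asymptotic factor is at most $\sqrt\beta\le1-c\omega/2$.

**Optimality.** Suppose that a tuning has factor at most $r\in(0,1)$ on all quadratics in the class, where $1-r\ge C_0\omega$.

Consider motion along one coordinate for $V(q)=\lambda|q|^2/2$ with $\lambda\in\{\eta/\kappa,\eta\}$. Both roots $z_1,z_2$ of (2) have modulus at most $r$. Otherwise, every orbit with factor at most $r$ would eventually lie on a local strong stable manifold of dimension at most one. The iteration is a planar diffeomorphism, so such initial states would form a null set.

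It follows that $\gamma\ge1-r\ge\omega$. Also, $\lambda=|1-z_1||1-z_2|$, and one root has modulus at most $\sqrt\beta$. Therefore

$$\eta<4,\qquad \eta/\kappa\ge(1-r)(1-\sqrt\beta)\ge C_0\omega\gamma/2.$$

Since $\Lambda_{\rm c}(\gamma)/\gamma\le\Lambda_{\rm c}(\omega)/\omega=\kappa\omega$, we get $\eta\ge C_0\Lambda_{\rm c}(\gamma)/2$. Consequently,

$$\kappa^{-1/2}\le\gamma^{2/3}\le\Lambda_{\rm c}(\gamma)\le8/C_0,\qquad \eta/\kappa<4\Lambda_{\rm c}(\gamma)^2\le32\Lambda_{\rm c}(\gamma)/C_0.$$

For a sufficiently large absolute $C_0$, we have $\gamma\le\gamma_0$, and the matrix in Theorem 2(b) has its spectrum in $[\eta/\kappa,\eta]$. The corresponding quadratic belongs to the class and has a nonstationary periodic orbit. This contradicts $r<1$. ∎

### H. Proof of Theorem 3

In normalized variables, (7) reads $p_{k+1}=\phi(\beta p_k-g_k)$ and $q_{k+1}=q_k+p_{k+1}$. We may assume $V\ge0$. On the product of open unit balls, define

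$$Y(p)=\sum_i\Big(1-\sqrt{1-|p_i|^2}-\tfrac12|p_i|^2\Big).$$

This function is convex, even and nonnegative, and $\phi^{-1}(p)=p+\nabla Y(p)$. Thus

$$p_{k+1}-\beta p_k+\nabla Y(p_{k+1})+g_k=0.\tag{27}$$

For $k\ge1$, take the inner product with $p_{k+1}+\beta p_k$ and use

$$\langle\nabla Y(p_{k+1}),p_{k+1}+\beta p_k\rangle\ge Y(p_{k+1})-Y(-\beta p_k)\ge Y(p_{k+1})-Y(p_k).$$

The energy $E_k=(1+\beta)V(q_k)-\beta\langle g_k,p_k\rangle+\beta^2|p_k|^2+Y(p_k)$ then satisfies

$$\begin{aligned}E_{k+1}-E_k&\le(1+\beta)e_V(q_k,q_{k+1})+\tfrac\gamma2\langle g_{k+1}-g_k,p_{k+1}\rangle-(1-\beta^2)|p_{k+1}|^2\\&\le-\gamma(1+\beta)\Big(1-\frac\eta{2(1+\beta)}-\frac{\tau\sqrt n}{12\gamma}\Big)|p_{k+1}|^2.\end{aligned}$$

The bracket is positive by hypothesis. The energy is bounded below, because $|g_k|^2\le2\eta V(q_k)$ and $|p_k|\le\sqrt n$. Hence $p_k$ is square summable, and (27) gives the same for $g_k$.

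For the last claim, take $\sqrt\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $\eta=(1+\sqrt\beta)^2<2(1+\beta)$, and $\delta$ sufficiently large. Every trajectory converges to the minimizer. Since $\eta/\kappa=(1-\sqrt\beta)^2$, all roots of (2) have modulus $\sqrt\beta$, which bounds the asymptotic factor. ∎
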